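\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corol}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}

\title{The exact gap between expected and high-probability regret\\ in average-reward stochastic games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much larger the high-probability regret can be than the expected regret when an agent learns an average-reward zero-sum stochastic game against an arbitrary opponent. For every class of games of bounded diameter, and every feedback that includes states and rewards, minimax expected regret $O(T^\alpha)$ implies minimax high-probability regret $\tilde O(T^{1/(2-\alpha)})$. This exponent is attained by a class of two-state games of diameter one, on which we also find the optimal trade-off between the two guarantees for a single learner. For $\alpha=2/3$, the best high-probability regret on this class has order $T^{3/4}$, and every learner that is optimal in expectation has regret of order $T^{5/6}$ with constant probability. These are the three exponents that Cravic, Gast and Gaujal obtained for DONQ-learning, and they asked whether the difference is real. Our results show that such a difference can be real, and can never be larger. The gap needs both an opponent and states that the learner does not know how to revisit: above $\sqrt T$, it disappears for MDPs, for episodic games and for irreducible games. For DONQ-learning itself, we show that it comes from the analysis.
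\end{abstract}

\section{Introduction}

Stochastic games (SGs) are the standard model for reinforcement learning against an opponent. In decentralized learning, the agent controls one player of an unknown zero-sum game and has no control over the other. Its regret is the amount by which its total reward falls short of $T$ times the value of the game.

A regret bound may hold in expectation or with high probability. The distinction matters in the infinite-horizon setting, where the agent lives through a single trajectory. In a Markov decision process (MDP), the regret is non-negative up to noise, so Markov's inequality links the two kinds of bounds. In a game, a weak opponent can make the regret very negative. A small expectation may then hide large losses on some trajectories, paid for by gifts on others.

Cravic, Gast and Gaujal \cite{cgg} met this issue in the analysis of their model-free algorithm, DONQ-learning. For a parameter $H$ between $T^{1/4}$ and $T^{1/3}$, their bounds have the orders
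\begin{equation}\label{eq:cgg}
T/H \quad\text{in expectation},\qquad H\sqrt T\quad\text{with high probability}.
\end{equation}
The best high-probability bound is thus $T^{3/4}$. The best expected bound is $T^{2/3}$, and it comes with a high-probability bound of only $T^{5/6}$. They asked whether this reflects a true difference between the two notions of regret.

We study the question for learning problems, independently of any algorithm. Suppose that a class of games can be learned with a given expected regret. What is the best regret that can be guaranteed with high probability?

\subsection{Our contribution}

We consider arbitrary classes of finite games of bounded diameter. This includes classes defined by function approximation and games in which the opponent's actions are hidden. Our general bounds involve no number of states or actions, and no covering number of the class.

\begin{enumerate}
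\item Expected regret $O(T^\alpha)$ always implies high-probability regret $\tilde O(T^{1/(2-\alpha)})$ (Theorem~\ref{th:upper}). The elementary method, periodic restarts and Azuma--Hoeffding's inequality, gives only the exponent $(2-\alpha)/(3-2\alpha)$, that is $4/5$ instead of $3/4$ for $\alpha=2/3$.
\item The exponent $1/(2-\alpha)$ is optimal for every $\alpha\in(0,1)$ (Theorem~\ref{th:lower}). On the class that attains it, no learner is optimal for both criteria. For $\alpha=2/3$, the optimal trade-off is exactly \eqref{eq:cgg}, up to logarithms.
\item If the learner knows a way back to every state, the high-probability regret is at most the expected regret plus $\sqrt T$, up to logarithms and the diameter (Theorem~\ref{th:back}). For repeated and episodic games, a simple black-box wrapper achieves this (Theorem~\ref{th:box}).
\end{enumerate}

To our knowledge, Theorem~\ref{th:lower} is the first polynomial separation between the two minimax regrets against the value of a game. Its class has action sets of unbounded size, so it is a statement on structured classes, and not on all tabular games of a fixed size. For tabular games we answer the specific question of \cite{cgg}: with $H=T^{1/3}$, DONQ-learning has high-probability regret $\tilde O(T^{2/3})$ (Proposition~\ref{prop:donq}).

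\paragraph*{Outline} Section~\ref{sec:prelim} gives the model and two tools. Section~\ref{sec:algo} describes the algorithms. Section~\ref{sec:results} states the theorems and derives them from lemmas, the main ones being proved in Section~\ref{sec:lemmas} and the others in the Appendix. Section~\ref{sec:conclusion} lists open questions.

\subsection{Related work}

{\bf Learning in SG:} For average-reward games, Wei, Hong and Lu \cite{whl} obtain high-probability regret of order $\sqrt T$ for irreducible games and $T^{2/3}$ under the weaker assumption used here. Bayesian regret of order $\sqrt T$ is proved in \cite{jjn}. For episodic games with hidden opponent actions, the rate $T^{2/3}$ of \cite{tian} was recently improved to $\sqrt T$ \cite{llrz}. Each of these works treats a specific tabular class.

\noindent{\bf General classes:} Appel and Kosoy \cite{ak} bound the expected regret against the maximin value for general repeated problems. Foster et al.\ \cite{frss} treat regret against the best decision in hindsight, with a high-probability upper bound and a lower bound for algorithms whose tails are controlled. Both works rely on decision-estimation coefficients, their upper and lower bounds differ by a factor that depends on the size of the class, and no state is carried between rounds.

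\noindent{\bf Tails of the regret:} In adversarial bandits, high-probability bounds are obtained by modifying the loss estimators \cite{auer,neu}. In stochastic bandits, a trade-off between the expected regret and the decay rate of its tail is established in \cite{szz}. In both settings the two minimax regrets have the same exponent.

\noindent{\bf Techniques:} We pass from priors to worst cases by minimax duality, as in \cite{bdkp,ls}. Our potentials are values of stopping games in the sense of Dynkin \cite{dynkin}, and resemble the span truncation of \cite{scal}. That a potential of span $\rho$ yields fluctuations of order $\sqrt{\rho T}$ is familiar in average-reward MDPs \cite{zj}, and so is the slow two-state chain of our lower bound \cite{ucrl}. Algorithm~\ref{alg:descent} is in the spirit of regret balancing \cite{app}, and the smoothed threshold of Algorithm~\ref{alg:freeze} is in the spirit of \cite{kp}.

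\section{Preliminaries}\label{sec:prelim}

\subsection{Stochastic game model and notations}

A game has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states, learner's actions and opponent's actions. At time $t$, in state $s_t$, the players choose $a_t$ and $b_t$ simultaneously. A reward $r_t\in[0,1]$, a state $s_{t+1}$ and a signal $o_t$ are then drawn from a finitely supported law that depends on $(s_t,a_t,b_t)$. The learner observes $(r_t,s_{t+1},o_t)$. The setting of \cite{cgg} has deterministic rewards and $o_t=b_t$.

A \emph{class} $\cC$ is any set of such games. The learner knows $\cC$ and is told $\mathcal S,\mathcal A,\mathcal B$ and $s_1$. The opponent knows the game and the whole past, except for the learner's private coins, and may randomize. An \emph{environment} consists of a game of $\cC$, an arbitrary initial state, and a strategy of the opponent. After any history, the continuation of an environment is again an environment.

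\subsection{Average-reward and game structure}

Throughout the paper we make the assumption of \cite{cgg}, with a known $D\ge1$.

\begin{assumption}\label{as:diam}
In every game of $\cC$, for all states $s,s'$ and every Markovian policy of the opponent, some Markovian policy of the learner goes from $s$ to $s'$ in expected time at most $D$.
\end{assumption}

By \cite[Theorem E.1]{whl}, each game then has a value $J^*$ that does not depend on the initial state. Moreover, there are a function $h^*$ with $\max h^*-\min h^*\le D$ and a Markovian policy $\nu^*$ of the opponent under which $\E[r_t+h^*(s_{t+1})\mid s_t,a_t]\le J^*+h^*(s_t)$. Hence, if the opponent plays $\nu^*$ after a stopping time $\tau\le n$,
\begin{equation}\label{eq:stop}
\E\sum_{t=1}^{n}(J^*-r_t)\ \ge\ \E\sum_{t=1}^{\tau}(J^*-r_t)-D .
\end{equation}
In a one-state game, \eqref{eq:stop} holds without the term $-D$.

The policies in Assumption~\ref{as:diam} depend on the unknown game. For Theorem~\ref{th:back} only, we ask that they be known.

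\begin{assumption}\label{as:back}
For every $(\mathcal S,\mathcal A,\mathcal B)$ and $s\in\mathcal S$, there is a Markovian policy $\mu_s$ that reaches $s$ in expected time at most $D$ in every environment with these sets.
\end{assumption}

This holds for one-state games, and for the irreducible games of \cite{whl}, in which all policies reach all states in expected time at most $D$.

\subsection{Learning objective}

The regret is $\Reg(T)=\sum_{t=1}^T(J^*-r_t)$. The two minimax regrets of $\cC$ are
\begin{align*}
R(T)&=\inf_{\text{learner}}\ \sup_{\text{environment}}\E[\Reg(T)],\\
R_\delta(T)&=\inf\{x:\ \text{some learner has }\P(\Reg(T)>x)\le\delta\text{ in every environment}\}.
\end{align*}
The learner may depend on $T$ and $\delta$. Since $|\Reg(T)|\le T$, we have $R(T)\le R_{1/T}(T)+2$. We write
\[
\rho_L=\max\{R(L),0\}+D,\qquad \iota=\log(4T/\delta).
\]

\subsection{Background on Bayesian problems}

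A \emph{prior} is a finitely supported law on environments. Given a prior, let $z_t$ be the history observed by the learner before it acts at time $t$. The law of the next observation given $z_t=z$ and $a_t=a$ does not depend on the learner's strategy. We denote the corresponding expectation by $\E_{z,a}$, the reward by $r$ and the new history by $z'$. The posterior at $z$, together with the hidden part of the past, induces a prior on continuations.

The next two lemmas are proved in Appendix~\ref{ap:tools}.

\begin{lemma}\label{lem:minimax}
Fix a set of environments and a bounded loss that depends on the environment and on the first $n$ steps. If for every prior on this set some learner has expected loss at most $x$, then one learner has expected loss at most $x$ in every environment of the set. Also, the infimum defining $R(n)$ is attained.
\end{lemma}

\begin{lemma}\label{lem:conc}
Let $\rho\ge1$. Let $\Phi_t\in[0,\rho]$ and $\kappa_t\ge0$ be $\cF_t$-measurable, and let $\xi_t\in[-1,1]$ be $\cF_{t+1}$-measurable. Suppose that
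\begin{equation}\label{eq:drift}
\E[\xi_t+\Phi_{t+1}\mid\cF_t]\ge\Phi_t-\kappa_t\qquad(1\le t\le n).
\end{equation}
Then with probability at least $1-\delta$, for all $k\le n$,
\[
-\sum_{t=1}^k\xi_t\le2\sum_{t=1}^k\kappa_t+4\sqrt{\rho n\log(2/\delta)} .
\]
\end{lemma}

\section{The Threshold Descent Algorithm}\label{sec:algo}

The learner does not know $J^*$, so it cannot observe its regret. For a threshold $v$, it can observe the \emph{deficit} $\sum_{t\le k}(v-r_t)$. We call a learner a \emph{$(v,n,\Delta,\delta)$-guard} if, in every environment with $J^*\ge v$, with probability at least $1-\delta$, its deficit is at most $\Delta$ for all $k\le n$. Here $\Delta\ge0$, so every learner is a guard when $v\le0$.

Algorithm~\ref{alg:descent} builds a learner from guards. It keeps an upper bound $U$ on $J^*$ and defends a threshold slightly below $U$. When the guard fails, the threshold becomes the new upper bound. The step size makes each failure lower the benchmark, summed over all past times, by at least what the failure has cost.

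\begin{algorithm}[h]
\caption{Threshold descent}\label{alg:descent}
\begin{algorithmic}[1]
\State {\bf Parameters:} $T$, $\delta$, and $\Delta_i\ge0$ for $0\le i\le\lfloor\log_2T\rfloor$
\State {\bf Initialization:} $U\gets1$
\For{$i=0,\dots,\lfloor\log_2T\rfloor$} \Comment{epoch $i$: the times $2^i\le t<2^{i+1}$, $t\le T$}
\While{epoch $i$ is not over}
\State $v\gets U-(\Delta_i+1)/2^i$
\State Start a fresh $(v,2^i,\Delta_i,\delta/T)$-guard from the current state.
\State Run it until its own deficit exceeds $\Delta_i$ (a \emph{failure}) or the epoch ends.
\State If it has failed, set $U\gets v$.
\EndWhile
\EndFor
\end{algorithmic}
\end{algorithm}

For general classes, we obtain guards from Lemma~\ref{lem:minimax}. For one-state games, Algorithm~\ref{alg:freeze} gives an explicit guard. It takes a base learner $\mathcal L$ whose mixed action is a function of the history that it has been shown, and it stops updating $\mathcal L$ when the rewards are well above the threshold. Gifts from the opponent are thus hidden from $\mathcal L$, which cannot use them to offset later losses.

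\begin{algorithm}[h]
\caption{Freezing guard}\label{alg:freeze}
\begin{algorithmic}[1]
\State {\bf Parameters:} $v\in[0,1]$, a learner $\mathcal L$ with $\E[\Reg(T)]\le\bar R$ in all environments, $\bar R\ge0$
\State {\bf Initialization:} $X\gets0$; $\pi(x)=\min\{1,\max\{0,1-x/\sqrt T\}\}$
\For{$t=1,2,\dots$}
\State Draw $a_t$ afresh from the current mixed action of $\mathcal L$ and observe $(r_t,o_t)$.
\State With probability $\pi(X)$, append this step to the history of $\mathcal L$.
\State $X\gets X+r_t-v$
\State If $X<-3(\bar R+\sqrt T)$, restart $\mathcal L$ and set $X\gets0$.
\EndFor
\end{algorithmic}
\end{algorithm}

\section{Theoretical guarantees}\label{sec:results}

\subsection{Main results}

The first theorem bounds the high-probability regret at horizon $T$ by the expected regret at a shorter horizon $L$.

\begin{theorem}\label{th:upper}
Let $\cC$ be any class satisfying Assumption~\ref{as:diam}, let $1\le L\le T$ be integers, and let $\delta\in(0,1)$.
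\begin{enumerate}
\item[(a)] $R_\delta(T)\le8\,T\rho_L/L+35\sqrt{T\rho_L\,\iota}$.
\item[(b)] If all games of $\cC$ have the same value, one learner satisfies, in every environment, both
\[
\E[\Reg(T)]\le3\,T\rho_L/L\quad\text{and}\quad
\P\Big(\Reg(T)>2\,T\rho_L/L+4\sqrt{T\rho_L\,\iota}\Big)\le\delta .
\]
\end{enumerate}
\end{theorem}

If $R(n)=O(n^\alpha)$ and $T\ge\iota$, the choice $L=\lceil(T/\iota)^{1/(2-\alpha)}\rceil$ gives
\begin{equation}\label{eq:rate}
R_\delta(T)=O\Big(T^{\frac1{2-\alpha}}\,\iota^{\frac{1-\alpha}{2-\alpha}}\Big).
\end{equation}
The second theorem shows that both exponents in \eqref{eq:rate}, and the trade-off in (b), are optimal.

\begin{theorem}\label{th:lower}
There is an absolute constant $c>0$ such that, for every $\alpha\in(0,1)$, some class $\cC_\alpha$ has the following properties. Its games have two states, diameter $1$, value $1/2$, deterministic rewards and observed opponent actions, and:
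\begin{enumerate}
\item[(a)] $T^\alpha/6\le R(T)\le T^\alpha/2$ whenever $T^\alpha\ge2$.
\item[(b)] For $\delta\le c$ and $T\ge C_\alpha\log(1/\delta)$, where $C_\alpha$ depends only on $\alpha$,
\[
R_\delta(T)\ge c\,T^{\frac1{2-\alpha}}\big(\log(1/\delta)\big)^{\frac{1-\alpha}{2-\alpha}} .
\]
\item[(c)] Let $2\le L^\alpha\le T/1024$. If a learner has $\E[\Reg(T)]\le c\,TL^{\alpha-1}$ in every environment, then $\P\big(\Reg(T)\ge2\sqrt{TL^\alpha}\big)\ge c$ in some environment.
\end{enumerate}
\end{theorem}

For $\alpha=2/3$ and $L=H^3$, we have $TL^{\alpha-1}=T/H$ and $\sqrt{TL^\alpha}=H\sqrt T$. So on $\cC_{2/3}$ the pairs \eqref{eq:cgg} are achievable by Theorem~\ref{th:upper}(b), and they are optimal by Theorem~\ref{th:lower}(c).

\begin{corol}\label{cor:region}
Let $\alpha\in[1/2,1)$. There is a class satisfying Assumption~\ref{as:diam} with $R(T)=\Theta(T^\alpha)$ and $R_{1/T}(T)=T^{\beta+o(1)}$ if and only if
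\[
\alpha\le\beta\le\frac1{2-\alpha}.
\]
\end{corol}

We now turn to the cases without a gap. Below, $C$ denotes an absolute constant.

\begin{theorem}\label{th:back}
Under Assumptions~\ref{as:diam} and~\ref{as:back}, $R_\delta(T)\le C\big(\rho_T\,\iota\log(2T)+\sqrt{DT\iota}\big)$.
\end{theorem}

\begin{theorem}\label{th:box}
For a class of one-state games, run Algorithm~\ref{alg:descent} with the guards of Algorithm~\ref{alg:freeze} and $\Delta_i=4(\bar R+\sqrt T)\lceil\iota\rceil$. In every environment, with probability at least $1-\delta$,
\[
\Reg(T)\le C(\bar R+\sqrt T)\,\iota\log(2T).
\]
\end{theorem}

An episodic game with a fixed initial state is a one-state game: a step is an episode, an action is a deterministic strategy for the episode, the reward is the normalized return and the signal is the observed trajectory. So Theorem~\ref{th:box} covers episodic games. Classes of MDPs have no gap above $\sqrt T$ either (Appendix~\ref{ap:freeze}).

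Finally, we consider DONQ-learning on a game with $S$ states and $A$, $B$ actions. The proof is in Appendix~\ref{ap:donq}.

\begin{prop}\label{prop:donq}
On the confidence events $\mathcal E_\delta$ and $\mathcal E'_\delta$ of \cite{cgg}, and outside an event of probability at most $2\delta$, DONQ-learning satisfies
\[
\Reg(T)\le DT/H+C\big(D\sqrt{SABHT\iota}+SABH+H^{3/2}\iota\big).
\]
\end{prop}

\subsection{Computational complexity}

Algorithms~\ref{alg:descent} and~\ref{alg:freeze} add a constant number of registers, and of operations per step, to the cost of running and restarting $\mathcal L$. In particular they keep a model-free learner model-free. Theorems~\ref{th:upper} and~\ref{th:back} are statistical statements. Their guards come from a minimax theorem, and we do not claim that they can be computed efficiently.

\subsection{Proofs of Theorems~\ref{th:upper}, \ref{th:back} and~\ref{th:box}}

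The following lemma reduces the high-probability bounds to the construction of guards.

\begin{lemma}\label{lem:descent}
With probability at least $1-\delta$, Algorithm~\ref{alg:descent} has $\Reg(T)\le2\sum_i(\Delta_i+1)$.
\end{lemma}

\subsubsection{General classes}

The key step turns a bound on the expected regret into a bounded potential on histories.

\begin{lemma}\label{lem:potential}
Let $v\in[0,1]$ and $L\ge1$, and fix a prior on environments with $J^*\ge v$. There is a function $\Phi$ from observed histories to $[0,\rho_L]$ such that, for every $z$,
\[
\max_a\E_{z,a}[r-v+\Phi(z')]\ge\Phi(z)-\rho_L/L .
\]
\end{lemma}

A learner that always plays a maximizing action satisfies \eqref{eq:drift} with $\xi_t=r_t-v$, $\Phi_t=\Phi(z_t)$ and $\kappa_t=\rho_L/L$. Apply Lemma~\ref{lem:conc}, and then Lemma~\ref{lem:minimax} with the indicator of failure as the loss. This gives a $(v,2^i,\Delta_i,\delta/T)$-guard with $\Delta_i=2^{i+1}\rho_L/L+4\sqrt{2^i\rho_L\iota}$. We have $\rho_L\iota\ge1$, $\sum_i2^i\le2T$ and $\sum_i2^{i/2}\le3.5\sqrt T$, so Lemma~\ref{lem:descent} gives Theorem~\ref{th:upper}(a).

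For (b), take $v=J^*$ and $\Delta=2T\rho_L/L+4\sqrt{T\rho_L\iota}$. Under any prior, summing \eqref{eq:drift} shows that the same learner has $\E[\Reg(T)]\le T\rho_L/L+\rho_L\le2T\rho_L/L$. By Lemma~\ref{lem:conc}, it has $\P(\Reg(T)>\Delta)\le\delta/(2T)$. Lemma~\ref{lem:minimax} then gives one learner such that, in every environment,
\[
\E[\Reg(T)]+\frac{2T}\delta\,\P(\Reg(T)>\Delta)\le2T\rho_L/L+1 .
\]
The bound in expectation follows. The tail bound is trivial if $\Delta\ge T$. Otherwise the right-hand side is at most $T$, and the tail bound follows from $\E[\Reg(T)]\ge-T$. \qed

\subsubsection{Classes with a known way back}

\begin{lemma}\label{lem:detour}
Suppose that Assumption~\ref{as:back} holds. Let $v\in[0,1]$ and $n\le T$, and fix a prior on environments with $J^*\ge v$. Some learner satisfies \eqref{eq:drift} with $\xi_t=r_t-v$, $\Phi_t\in[0,D]$ and $\kappa_t\ge0$, where for every integer $k\ge1$,
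\[
\P\Big(\sum_{t=1}^n\kappa_t>8k\rho_T\Big)\le3^{-k}.
\]
\end{lemma}

Take $k=\lceil\iota\rceil$ and use Lemma~\ref{lem:conc} with confidence $\delta/(2T)$. By Lemma~\ref{lem:minimax}, there are guards with $\Delta_i=16\lceil\iota\rceil\rho_T+4\sqrt{2^iD\iota}$. Lemma~\ref{lem:descent} gives Theorem~\ref{th:back}. \qed

\subsubsection{One-state games}

\begin{lemma}\label{lem:freeze}
For a class of one-state games and every integer $k\ge1$, Algorithm~\ref{alg:freeze} is a $\big(v,T,4k(\bar R+\sqrt T),3^{-k}\big)$-guard.
\end{lemma}

The proof is in Appendix~\ref{ap:freeze}. Theorem~\ref{th:box} follows from Lemma~\ref{lem:descent}, with $k=\lceil\iota\rceil$. \qed

\subsection{Proofs of Theorem~\ref{th:lower} and Corollary~\ref{cor:region}}

\subsubsection{The class}

The class $\cC_\alpha$ contains one game for each real $m\ge2$, each integer $N\ge1$ and each \emph{key} $\theta\in\{1,\dots,N\}$. Put $\eps=m^{1-1/\alpha}/4$. The states are $(m,-1)$ and $(m,+1)$, written $s=\pm1$, and $\mathcal A=\mathcal B=\{0,1,\dots,N\}$. So the learner knows everything except $\theta$. The rules are:
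\begin{itemize}
\item If $a=\theta$ or $b=\theta$, the reward is $1/2$ and the state flips.
\item Otherwise, if $a=0$, the reward is $(1+s)/2$ and the state flips with probability $1/m$.
\item Otherwise, the reward is $1/2-\eps$ and the state does not change.
\end{itemize}
Each player can force the reward $1/2$ with the key, so $J^*=1/2$. The key also shows that the diameter is $1$.

An opponent who uses the key gives it away. Against an opponent who does not, the learner must choose between a steady loss $\eps$ and a fair gamble with fluctuations of order $\sqrt{mT}$.

For the lower bounds, the game starts in $-1$, the key is uniform and the opponent plays $0$. The \emph{keyless run} of a learner is its run when the first rule is deleted. This run does not depend on $\theta$ and uses at most $T$ actions. So it can be coupled to agree with the true run except with probability $T/N$, and the expected regrets then differ by at most $T^2/N$. We are free to take $N$ as large as we like.

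\subsubsection{Expected regret}

Always playing $1$ gives regret at most $\eps T$, which is at most $T^\alpha/4$ if $m\ge T^\alpha$. If $m<T^\alpha$, the learner plays $0$ until it sees the reward $1/2$. The opponent has then just played $\theta$, and the learner plays $\theta$ forever. Until the key is played,
\begin{equation}\label{eq:mart}
\sum_{t\le k}(r_t-\tfrac12)+\frac m4\,s_{k+1}
\end{equation}
is a martingale, and from then on no regret accrues. So the expected regret is at most $m/2\le T^\alpha/2$.

For the lower bound take $m=T^\alpha$, so that $\eps T=T^\alpha/4$. In this paragraph only, let the opponent play $\theta$ forever from the first visit to $+1$. Stop the keyless run at this visit, and let $p$ be the probability that it occurs within $T$ steps. The expected number of plays of $0$ is $mp$, and each costs $1/2$. Every step costs at least $\eps$. So the expected regret of the stopped run is at least $\max\{mp/2,(1-p)\eps T\}\ge T^\alpha/6$. Letting $N\to\infty$ proves (a).

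\subsubsection{High-probability regret}

Let $\sigma_1=-1,\sigma_2,\dots$ be a Markov chain on $\{-1,+1\}$ that flips with probability $1/m$, and let $Z_k=\frac12\sum_{j\le k}\sigma_j$. We build the keyless run so that $\sigma_j$ is the state at the $j$-th play of $0$. If $0$ is played $K$ times in all, then
\begin{equation}\label{eq:keyless}
\Reg(T)=-Z_K+\eps(T-K).
\end{equation}

\begin{lemma}\label{lem:chain}
If $16\sqrt{m/T}\le\eta\le1/2$, the event $E_\eta=\{Z_k\le-\eta k/2+\eta T/8\text{ for all }0\le k\le T\}$ has probability at least $\exp(-5\eta^2T/m)$.
\end{lemma}

To prove (b), let $x=\frac15\log\frac1{2\delta}$, $m=(T/(4x))^{\alpha/(2-\alpha)}$ and $\eta=2\eps$. Then $\eta^2T/m=x$. For $c$ small and $C_\alpha$ large, we have $x\ge256$ and $m\ge2$. So Lemma~\ref{lem:chain} applies and $\P(E_\eta)\ge2\delta$. On $E_\eta$, whatever $K$ is, \eqref{eq:keyless} gives
\[
\Reg(T)\ge\frac{3\eta T}8=\frac3{16}\,T^{\frac1{2-\alpha}}(4x)^{\frac{1-\alpha}{2-\alpha}} .
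\]
If $N>T/\delta$, then for some key this holds in the true run with probability greater than $\delta$. This proves (b).

\subsubsection{The trade-off}

Let $m=L^\alpha$, $\eta=16\sqrt{m/T}$ and $p_0=e^{-1280}$. Then $\eps=L^{\alpha-1}/4$ and $\P(E_\eta)\ge p_0$. Take $c\le p_0/32$. For large $N$, the hypothesis of (c) bounds the expected regret of the keyless run by $p_0\eps T/4$.

As in \eqref{eq:mart}, $Z_k+\frac m4\sigma_{k+1}$ is a martingale. Given the learner's coins, $K$ is a stopping time for it. Since $\sigma_1=-1$, we get $\E[Z_K]\le0$. By \eqref{eq:keyless}, $\E[T-K]\le p_0T/4$, and therefore $\P(K<T/2)\le p_0/2$.

The event $E_\eta\cap\{K\ge T/2\}$ thus has probability at least $p_0/2$. On this event, $\Reg(T)\ge\eta T/8=2\sqrt{mT}$. For large $N$ and some key, the same bound holds in the true run with probability at least $p_0/4$. This proves (c). \qed

\subsubsection{Proof of Corollary~\ref{cor:region}}

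The condition is necessary by \eqref{eq:rate} and $R(T)\le R_{1/T}(T)+2$.

For $\beta=\alpha$, take the one-state games with $N\ge1$ actions and no opponent, in which an unknown action pays $1/2$ and the others pay $1/2-N^{\alpha-1}/4$. Trying the actions in order costs at most $T^\alpha/4$ surely. For $N=2T$, every learner has expected regret $\Omega(T^\alpha)$.

For $\alpha<\beta\le1/(2-\alpha)$, take the union of this class with $\cC_{\alpha'}$, where $\alpha'=2-1/\beta\in(0,\alpha]$. The state set tells the learner which part it faces, so each minimax regret is the maximum of those of the two parts. \qed

\section{Proofs of main Lemmas}\label{sec:lemmas}

\subsection{Proof of Lemma~\ref{lem:descent}}

At most $T$ guards are started. Given the past, a guard with $v\le J^*$ fails with probability at most $\delta/T$. So with probability at least $1-\delta$, all failures occur at thresholds above $J^*$, and the final value $U_{T+1}$ of $U$ is at least $J^*$. Let $U_t$ and $v_t$ be the values used at time $t$. On this event,
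\[
\Reg(T)\le\sum_{t=1}^T(U_{T+1}-U_t)+\sum_{t=1}^T(U_t-v_t)+\sum_{t=1}^T(v_t-r_t).
\]
Let $F_i$ be the number of failures in epoch $i$. A failure at a time $t\ge2^i$ of this epoch contributes $-t(\Delta_i+1)/2^i\le-(\Delta_i+1)$ to the first sum. So the first sum is at most $-\sum_iF_i(\Delta_i+1)$. The second is at most $\sum_i(\Delta_i+1)$. Epoch $i$ uses at most $F_i+1$ guards, each with final deficit at most $\Delta_i+1$, so the third is at most $\sum_i(F_i+1)(\Delta_i+1)$. The terms in $F_i$ cancel. \qed

\subsection{Proof of Lemma~\ref{lem:potential}}

Consider the game in which the opponent may stop the count of rewards at any time. Its values are given by $g_0=0$ and
\[
g_{k+1}(z)=\min\Big\{0,\ \max_a\E_{z,a}[r-v+g_k(z')]\Big\}.
\]
We claim that $g_L(z)\ge-\rho_L$ for every $z$.

Consider the prior on continuations induced at $z$. Count time from $z$, and let $z^k$ be the observed history after $k$ further steps. Let $\tau$ be the first $k\ge0$ with $g_{L-k}(z^k)=0$, so that $\tau\le L$. For $k<\tau$, the minimum defining $g_{L-k}(z^k)$ equals its second argument. Hence, for every learner, $\sum_{t\le k}(r_t-v)+g_{L-k}(z^k)$ is a supermartingale up to $\tau$, and
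\[
\E\sum_{t=1}^\tau(r_t-v)\le g_L(z).
\]
Modify each opponent in this prior so that it plays the policy $\nu^*$ of its own game after $\tau$. This is allowed because the opponent sees $z^k$, and it does not change the first $\tau$ steps. By \eqref{eq:stop} and $J^*\ge v$, every learner has $\E[\Reg(L)]\ge-g_L(z)-D$ under the modified prior. So $R(L)\ge-g_L(z)-D$, which proves the claim.

Now put $\eps=\rho_L/L$ and
\[
\Phi(z)=\max_{0\le k\le L}\big(g_k(z)+k\eps\big).
\]
Since $g_0=0$ and $g_k\le0$, we have $0\le\Phi\le\rho_L$. By the claim, the term $k=L$ is at least the term $k=0$, so the maximum at $z$ is attained at some $k\ge1$. For this $k$,
\[
\max_a\E_{z,a}[r-v+\Phi(z')]\ge\max_a\E_{z,a}[r-v+g_{k-1}(z')]+(k-1)\eps\ge g_k(z)+(k-1)\eps=\Phi(z)-\eps .
\]
\qed

\subsection{Proof of Lemma~\ref{lem:detour}}

Let $\mathcal L$ be a learner that attains $R(T)$. As in Algorithm~\ref{alg:freeze}, we hide the profitable parts of the trajectory from $\mathcal L$. We do so only when the profit pays for the return to the state where $\mathcal L$ was paused.

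{\bf The learner.} Set $W(z)=0$ for histories of $n$ steps. For shorter ones, define by backward induction
\[
\widetilde W(z)=\max_a\E_{z,a}[r-v+W(z')],\qquad W(z)=\min\{D,\max\{0,\widetilde W(z)\}\}.
\]
Thus $W(z)<D$ implies $\widetilde W(z)\le W(z)$, and $W(z)>0$ implies $\widetilde W(z)\ge W(z)$. Whenever no detour is in progress, the learner acts as follows.
\begin{itemize}
\item If $W(z_t)<D$, it makes a \emph{regular step}: $\mathcal L$ chooses the action and is shown the outcome.
\item If $W(z_t)=D$, it marks the current state $s$ and starts a \emph{detour}, which is not shown to $\mathcal L$. In the first part of the detour, it plays a maximizer in $\widetilde W$ as long as $W>0$. In the second part, which may be empty, it follows $\mu_s$ until the state is $s$.
\end{itemize}

{\bf The potential.} Let $\Phi_1=D$. After a regular step, or if the first part of a detour is still in progress after step $t$, let $\Phi_{t+1}=W(z_{t+1})$. After any other step, let $\Phi_{t+1}$ be $D$ minus the expected number of steps that $\mu_s$ still needs to reach the marked state, given $z_{t+1}$ and ignoring the horizon. By Assumption~\ref{as:back}, $\Phi_t\in[0,D]$. Also $\Phi=D$ at the start and at the end of every detour.

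Let $\cF_t$ be generated by $(z_t,a_t)$. In the first part of a detour, $\Phi_t=W(z_t)\le\widetilde W(z_t)$ and $\Phi_{t+1}\ge W(z_{t+1})$. In the second part, $\Phi$ increases by $1$ in expectation while $\xi_t\ge-1$. So \eqref{eq:drift} holds during detours with $\kappa_t=0$. At a regular step, define
\[
\kappa_t=\Phi_t-\E[\xi_t+\Phi_{t+1}\mid\cF_t].
\]
Then $\kappa_t\ge0$ because $\Phi_t\ge W(z_t)\ge\widetilde W(z_t)$, and $\kappa_t\le D+1\le2\rho_T$.

{\bf Restarts.} When the sum of $\kappa_t$ over the regular steps of the current copy of $\mathcal L$ exceeds $6\rho_T$, we discard this copy and use a fresh one from the next regular step. Each copy accumulates at most $8\rho_T$. It remains to show that, given the history at its start, a copy is discarded with probability at most $1/3$. All expectations below are conditional on this history.

Let $I$ be the set of regular steps of the copy. Between two consecutive elements $t<t'$ of $I$ there are only complete detours. So $s_{t'}=s_{t+1}$ and $\Phi_{t'}=\Phi_{t+1}$. The event $\{t\in I\}$ belongs to $\cF_t$, and the potential telescopes along $I$. Hence
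\begin{equation}\label{eq:tele}
\E\sum_{t\in I}\kappa_t\le\E\sum_{t\in I}(v-r_t)+D .
\end{equation}

Fix also the environment and the hidden past. The steps in $I$ have the law of the beginning of an ordinary play of $\mathcal L$, in the same game, against the following opponent. It keeps a private copy of the full history and draws each action from the true opponent's strategy at this history. Between two steps, it simulates the detours on its own. It can do so because it knows the game, and because the detours depend only on the observed history and on fresh coins. When the simulated time reaches $n$ or the copy is discarded, it plays $\nu^*$ until $\mathcal L$ has made $T$ steps.

By \eqref{eq:stop} and $J^*\ge v$, we get $\E\sum_{t\in I}(v-r_t)\le R(T)+D\le\rho_T$. Averaging over the posterior and using \eqref{eq:tele} gives $\E\sum_{t\in I}\kappa_t\le2\rho_T$. Markov's inequality completes the proof. \qed

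\subsection{Proof of Lemma~\ref{lem:chain}}

Let $\mathbb Q$ be the law of $(\sigma_1,\dots,\sigma_{T+1})$ when the chain flips from $\sigma$ with probability $(1+\eta\sigma)/m$. Under $\mathbb Q$, the conditional mean of $\sigma_{k+1}-\sigma_k$ is $-2(\sigma_k+\eta)/m$. So
\[
M_k=Z_k+\frac{\eta k}2+\frac m4(\sigma_{k+1}-\sigma_1)
\]
is a martingale with $M_0=0$. Its increments have conditional variance at most $(m/4)^2\cdot4\cdot3/(2m)=3m/8$. By Kolmogorov's inequality,
\[
\mathbb Q\Big(\max_{k\le T}|M_k|\ge\frac{\eta T}{16}\Big)\le\frac{96\,m}{\eta^2T}\le\frac12 .
\]
Since $m/2\le\eta T/16$, it follows that $\mathbb Q(E_\eta)\ge1/2$.

The Kullback--Leibler divergence between Bernoulli laws of means $q$ and $p$ is at most $(q-p)^2/(p(1-p))$. So $\mathrm{KL}(\mathbb Q\|\P)\le2\eta^2T/m$. The data processing inequality gives $\mathbb Q(E_\eta)\log(1/\P(E_\eta))\le\mathrm{KL}(\mathbb Q\|\P)+\log2$. Hence $\log(1/\P(E_\eta))\le4\eta^2T/m+2\log2\le5\eta^2T/m$. \qed

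\section{Conclusion}\label{sec:conclusion}

In average-reward stochastic games, expected regret $T^\alpha$ guarantees high-probability regret $T^{1/(2-\alpha)}$ and, in general, nothing better. The gap appears when the learner can neither ignore the gifts of a weak opponent nor undo the changes of state that come with them. When it knows a way back, the two regrets agree above $\sqrt T$ up to logarithmic factors.

Three questions remain. We proved the simultaneous guarantee of Theorem~\ref{th:upper}(b) only when the value is known, and we do not know whether an unknown value changes the trade-off. We have no efficient version of Theorems~\ref{th:upper} and~\ref{th:back} beyond one-state games. Finally, our separating class is built for the purpose, and it would be interesting to know whether a standard function approximation class has a gap.

\appendix
\section{Appendix}

\subsection{Proofs of Lemmas~\ref{lem:minimax} and~\ref{lem:conc}}\label{ap:tools}

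{\bf Lemma~\ref{lem:minimax}.} Describe a learner by its realization plan, which assigns to each pair $(z,a)$ the product of the probabilities of the learner's own actions along $(z,a)$. The plans form a closed convex subset of a product of copies of $[0,1]$, which is compact. An environment produces finitely many histories of length $n$. So its expected loss is a linear function of finitely many coordinates, and is continuous.

For finitely many environments, von Neumann's minimax theorem gives a plan with loss at most $x$ in all of them. By compactness, one plan does so in all environments. A supremum of continuous functions attains its minimum on a compact set, which gives the last claim. \qed

\medskip\noindent
{\bf Lemma~\ref{lem:conc}.} Let $\ell=\log(2/\delta)$ and $\lambda=\sqrt{\ell/(4\rho n)}$. The claim is trivial if $\rho\ell>n$, so we assume $\lambda\rho\le1/2$. Since $e^{-\lambda\xi_t}\le1-\lambda\xi_t+\lambda^2$,
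\begin{align*}
\E\big[e^{-\lambda\xi_t}(1-\lambda\Phi_{t+1})\mid\cF_t\big]
&\le1-\lambda\,\E[\xi_t+\Phi_{t+1}\mid\cF_t]+2\lambda^2\rho\\
&\le1-\lambda\Phi_t+\lambda\kappa_t+2\lambda^2\rho
\ \le\ (1-\lambda\Phi_t)\,e^{2\lambda\kappa_t+4\lambda^2\rho},
\end{align*}
where the last step uses $1-\lambda\Phi_t\ge1/2$. Therefore
\[
(1-\lambda\Phi_{k+1})\exp\Big(-\lambda\sum_{t\le k}(\xi_t+2\kappa_t+4\lambda\rho)\Big)
\]
is a positive supermartingale with initial value at most $1$. By Ville's inequality, with probability at least $1-\delta$ it stays below $1/\delta$. On this event, $-\sum_{t\le k}(\xi_t+2\kappa_t)\le4\lambda\rho n+\ell/\lambda=4\sqrt{\rho n\ell}$ for all $k\le n$. \qed

\subsection{Proof of Lemma~\ref{lem:freeze}, and the case of MDPs}\label{ap:freeze}

Assume $J^*\ge v$ and put $\xi_t=r_t-v$. Consider one copy of $\mathcal L$, conditionally on the past, and count time from its start. Let $\tau$ be the step at which it is restarted or the horizon is reached. Let $X_t$ be the value of $X$ before step $t$, and $I$ the set of steps $t\le\tau$ shown to $\mathcal L$.

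The coin of step $t$ is independent of this step given the past, so it may be tossed first. An opponent can toss these coins and simulate the hidden steps, because it can compute the mixed action of $\mathcal L$. It can then play $\nu^*$ after $\tau$. So \eqref{eq:stop} gives
\[
\E\sum_{t\le\tau}\pi(X_t)\xi_t=\E\sum_{t\in I}\xi_t\ge-\bar R .
\]
Let $\varphi(x)=\int_0^x\pi$. Then $\varphi(x)=x$ for $x\le0$, $\varphi\le\sqrt T/2$, and $\varphi(x+\xi)\ge\varphi(x)+\pi(x)\xi-1/(2\sqrt T)$ for $|\xi|\le1$. Hence the non-negative variable $\sqrt T/2-\varphi(X_\tau+\xi_\tau)$ has mean at most $\bar R+\sqrt T$. At a restart it exceeds $3(\bar R+\sqrt T)$, so a restart has probability at most $1/3$.

The deficit of one copy never exceeds $3(\bar R+\sqrt T)+1\le4(\bar R+\sqrt T)$. With probability at least $1-3^{-k}$, at most $k$ copies are used. \qed

\medskip\noindent
{\bf MDPs.} If the opponent has a single action, $J^*-r_t$ is the sum of a non-negative term, of $h^*(s_{t+1})-h^*(s_t)$, and of a martingale difference bounded by $1+D$. For a learner that attains $R(T)$, the non-negative terms have total mean at most $\rho_T$. By Markov's and Kolmogorov's inequalities, its deficit for any $v\le J^*$ stays below $C(\rho_T+D\sqrt T)$ with probability at least $2/3$. Restarting it when this level is crossed gives guards as above. Lemma~\ref{lem:descent} then gives $R_\delta(T)=O\big((\rho_T+D\sqrt T)\,\iota\log(2T)\big)$.

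\subsection{Proof of Proposition~\ref{prop:donq}}\label{ap:donq}

We write $Q_t,V_t$ for the estimators $\overline Q^\downarrow_t,\overline V^\downarrow_t$ of \cite{cgg}. They lie in $[0,H]$ and do not increase with $t$. The learner plays an optimal strategy of the matrix game $Q_t(s_t,\cdot,\cdot)$, whose value is $V_t(s_t)$. Let $Q^*,V^*\in[0,H]$ be the values for the discount $\gamma=1-1/H$; the span of $V^*$ is at most $D$. Let $\E_t$ be the expectation given the past up to $s_t$, and put
\begin{gather*}
q_t=(Q_t-Q^*)(s_t,a_t,b_t),\qquad u_t=(V_t-V^*)(s_t),\qquad u'_t=(V_t-V^*)(s_{t+1}),\\
d_t=q_t-u_t,\qquad\zeta_t=\E_td_t-d_t,\qquad\Lambda=D\sqrt{SABHT\iota}+SABH .
\end{gather*}
We use the following facts from \cite[Lemmas 1--6]{cgg}, valid on $\mathcal E_\delta\cap\mathcal E'_\delta$.
\begin{itemize}
\item $\Reg(T)\le DT/H+O(\Lambda)+\sum_t\zeta_t$, and $q_t,u_t,u'_t\ge0$.
\item Let $t_1,\dots,t_{n_t}$ be the visits to $(s_t,a_t,b_t)$ up to time $t$, and $y_t=\gamma\sum_{i\le n_t}\alpha^i_{n_t}u'_{t_i}$. Then
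\[
q_t\le y_t+6D\sqrt{H\iota/n_t}+(Q_t-Q_{t+1})(s_t,a_t,b_t).
\]
The weights are non-negative, with $\sum_{i\le n}\alpha^i_n=1$ and $\sum_{n\ge i}\alpha^i_n\le1+1/H$.
\end{itemize}
We bound $\sum_t\zeta_t$ by running their recursion on squares.

Since $\sum_tn_t^{-1/2}\le2\sqrt{SABT}$, we have $\sum_t(q_t-y_t)_+=O(\Lambda)$. Also $q_t^2\le y_t^2+2H(q_t-y_t)_+$. Jensen's inequality, $\gamma(1+1/H)\le1$ and the monotonicity of $V_t$ give
\[
\sum_ty_t^2\le\sum_t(u'_t)^2\le\sum_tu_{t+1}^2+2SH^2 .
\]
Hence $\sum_t(q_t^2-u_t^2)\le O(H\Lambda)$.

Next, $\E_tQ_t(s_t,a_t,b_t)\ge V_t(s_t)$ and $|Q^*(s,a,b)-V^*(s)|\le1+D$, so $\E_td_t\ge-2D$. By Azuma--Hoeffding's inequality, $\sum_tu_t\zeta_t\le2H^2\sqrt{2T\iota}$ except with probability $\delta$. Therefore
\[
\sum_td_t^2=\sum_t(q_t^2-u_t^2)-2\sum_tu_t\E_td_t+2\sum_tu_t\zeta_t\le O\big(H\Lambda+HDT+H^2\sqrt{T\iota}\big).
\]

Let $\lambda=\min\{1/(4H),\sqrt{\iota/(DHT)}\}$, so that $|\lambda d_t|\le1/2$ always. As $e^{x-x^2}\le1+x$ for $x\ge-1/2$, the process $\exp(\lambda\sum_{t\le k}\zeta_t-\lambda^2\sum_{t\le k}d_t^2)$ is a supermartingale. So, except with a further probability $\delta$,
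\[
\sum_t\zeta_t\le\lambda\sum_td_t^2+\iota/\lambda\le O\big(\Lambda+H^{3/2}\iota\big).
\]
Inserting this in the first fact gives the proposition. \qed

\end{document}
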